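# Unplayed Actions and the Limits of Sampled Look-ahead in Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy rollout for zero-sum Markov games chooses each action from samples of a matrix game, which the opponent does not see. We ask how small the resulting loss can be on a fixed matrix. The decision rule receives N Bernoulli samples of each entry and must have loss at most ε on every matrix. Suppose that ε → 0 and Nε²/log N → ∞. Consider any matrix with entries in (0,1) and at least one action that no optimal strategy uses. We prove that the best possible loss is exp(−Θ(N)), exp(−Θ(Nε)), or exp(−Θ(Nε²)), according to the sign of a "threat margin" attached to the unused actions. One rule attains all three orders. In the two slower classes, we also determine the exact constant in the exponent. The usual rule, which solves the empirical matrix, has loss Θ(N^(−1/2)) throughout the third class. The lower bounds hold in three-state Markov games, and the upper bounds extend to every finite, discounted, zero-sum Markov game. Our constructions are asymptotic, and we make no claim of computational efficiency.

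**Keywords:** zero-sum Markov games, policy rollout, lower bounds, error exponents

## 1. Introduction

Policy rollout (Tesauro and Galperin, 1996) selects an action by simulating a base policy after each possible first move. Savagaonkar, Givan, and Chong, hereafter SGC, extended it to discounted, zero-sum Markov games. Their algorithm averages $N$ simulations for each action pair, solves the resulting matrix game, and draws an action from the solution. If the matrix has accuracy $\epsilon$ with probability $1-\delta$, their Theorem 12 bounds the loss relative to the base policy by

$$\frac{2(\epsilon+2\delta V_{\max})}{1-\gamma}.$$

The theorem also applies to sparse sampling (Kearns et al., 2000). Since $\delta$ decays exponentially in $N\epsilon^2$, the term that limits this guarantee is $\epsilon$.

One feature of their setting suggests that much more is possible. In their Definition 11, the look-ahead policy is the *expectation* of the solution of the sampled matrix. Samples are drawn afresh at every move, and the opponent responds only to this expectation. Sampling errors can therefore cancel. This leads to our question: if the solution step may be replaced by any rule that keeps the guarantee $\epsilon$ on all games, how small can the loss be on the game actually being played?

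The answer depends on the actions that no optimal strategy uses. Delete them, and let the opponent choose any strategy that is optimal in the smaller game. The *threat margin* is the most that a deleted action could earn against such a strategy, minus the value. When $\epsilon\to0$ and $N\epsilon^2/\log N\to\infty$, we obtain the following classification for matrices with entries in $(0,1)$ and at least one unused action.

| Class | Threat margin | Best possible loss |
|---|---|---|
| 0 | negative | $\exp(-\Theta(N))$ |
| 1 | zero | $\exp(-(\kappa+o(1))N\epsilon)$ |
| 2 | positive | $\exp(-(\kappa+o(1))N\epsilon^2)$ |

The constant $\kappa$ depends on the matrix and is given by Equation (3). Thus, on a fixed finite game, the $\epsilon$ term of the SGC bound can eventually be removed. A term that is a power of $\delta$ must remain in class 2, while the other classes allow still smaller losses.

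Exponentially small loss on a fixed instance is familiar with a single controller (Bubeck et al., 2009; Feldman and Domshlak, 2014), where it suffices to identify a best action. For noisy matrix games, Maiti et al. (2023a) give instance-dependent sample bounds, and Zhang (2026) gives last-iterate bounds that are minimax up to logarithmic factors. Those results evaluate an explicitly computed mixed strategy, so errors do not cancel across sample sets. Maiti et al. (2023b) obtain polylogarithmic cumulative loss by reacting to the opponent's past moves. Our rules retain nothing between moves. We know of no earlier characterization of the optimal loss of the averaged policy on a fixed game.

Several of our tools are borrowed. The lower bound is a constrained risk inequality in the style of Brown and Low (1996). The upper bounds use the fast Bernoulli factories of Nacu and Peres (2005); see Niazadeh et al. (2021) for related multivariate factories. We also test a list of closed sets in order, following Cover (1973) and Dembo and Peres (1994). Fast factories require analytic functions, whereas optimal strategies are discontinuous in the matrix. We cross the discontinuities with a correction that uses slightly negative weights.

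## 2. Definitions, Notation, and Technical Background

We write $\Pi(S)$ for the distributions on $S$ and $|\cdot|$ for the sup norm of a vector, matrix, or function. Distances use this norm. The positive constants $c$ and $C$ may change from line to line, but never depend on $N$ or $\epsilon$.

Players A and B have finite action sets $\mathbb A$ and $\mathbb B$, with $|\mathbb A|\ge2$, and A maximizes. For a real matrix $M$, let $v(M)$ be its value. Let $v_S(M)$ be its value when A is restricted to a nonempty set $S\subseteq\mathbb A$. Define

$$\ell(M,z)=v(M)-\min_b\,(z^\top M)_b,\qquad g_S(M)=v(M)-v_S(M).$$

These are the loss of a strategy $z$ and the cost of the restriction to $S$. Both are 2-Lipschitz in $M$. The loss is convex in $z$. For entries in $[0,1]$, it is at most 1 and is 1-Lipschitz in $z$ with respect to total variation.

We model sampling by $d$ independent coins with unknown biases $\theta\in[0,1]^d$, which determine a matrix $M_\theta$ with entries in $[0,1]$. The *standard model* has one coin per entry, so $d=|\mathbb A||\mathbb B|$ and $M_\theta=\theta$.

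**Definition 1** *A rule of width $N$ tosses each coin at most $N$ times and returns an action of A, possibly at random. Let $z(\theta)$ be the distribution of that action. The loss of the rule is $L(\theta)=\ell(M_\theta,z(\theta))$. The rule is $\epsilon$-safe if $L(\theta)\le\epsilon$ for every $\theta$.*

We also let rules return a random distribution, from which the action is then drawn. The *plug-in rule on $S$* computes the empirical biases $\hat\theta$ and returns an optimal strategy for $M_{\hat\theta}$ restricted to $S$. If $\theta\mapsto M_\theta$ is Lipschitz, convexity bounds its loss by

$$g_S(M_\theta)+2E|M_{\hat\theta}-M_\theta|\le g_S(M_\theta)+C/\sqrt N.\tag{1}$$

The case $S=\mathbb A$ is the decision step of SGC. In the standard model it is $\sqrt{d/N}$-safe.

We use two groups of classical facts.

**Proposition 2** *(a) (Goldman and Tucker, 1956.) B has an optimal strategy against which every action unused by all optimal strategies of A earns strictly less than $v(M)$.*

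*(b) (Hoffman, 1952.) For a fixed feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation.*

**Proposition 3** *(Bochnak et al., 1998.) Sets and maps defined by first-order formulas over the ordered real field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ is monotone near 0. Given finitely many semialgebraic maps on $[0,1]^d$, the cube has a finite partition into connected, embedded, real-analytic submanifolds on each of which all the maps are analytic.*

For Markov games we follow the notation of SGC. The state space is countable, the discount factor is $\gamma\in(0,1)$, rewards satisfy $|R|\le R_{\max}$, and $V_{\max}=R_{\max}/(1-\gamma)$. The Shapley operator is $T$, its fixed point is $V^*$, and $V^s_\pi$ is the security level of an A-policy $\pi$.

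The next two propositions are proved in Appendix A.

**Proposition 4** *Let $h$ be a vector-valued map that is analytic near $\theta_0\in[0,1]^d$, and let $\eta>0$. There is a sequential coin-tossing procedure whose output always lies within $\eta$ of $h(\theta_0)$ and in the affine hull of the range of $h$. For all biases $\theta$ in some neighborhood of $\theta_0$, the output has mean $h(\theta)$, and the number of tosses has a uniformly exponential tail.*

**Proposition 5** *Let $V$ be bounded with $TV\ge V$. Put $Q(x,a,b)=R(x,a,b)+\gamma E\,V(x')$, where $x'$ is the next state. If a stationary policy $\tilde\pi$ satisfies $\ell(Q(x,\cdot,\cdot),\tilde\pi(x))\le\lambda$ at every state, then $V^s_{\tilde\pi}\ge TV-\lambda/(1-\gamma)$.*

## 3. A Lower Bound for Sampled Look-ahead

### 3.1 The Concept of a Threat

**Definition 6** *Let $S=S(M)$ be the set of actions used by some optimal strategy of A, and let*

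$$Y=\{y\in\Pi(\mathbb B):(My)_a\le v(M)\text{ for all }a\in S\}.$$

*The threat margin is*

$$\tau(M)=\max_{a\notin S}\ \max_{y\in Y}\ (My)_a-v(M),$$

*with $\tau(M)=-\infty$ if $S=\mathbb A$. The class $k(M)$ is 0, 1, or 2 according as $\tau(M)$ is negative, zero, or positive.*

The margin can be computed by linear programming. Matrices with identical columns or identical rows have class 0, so the other two classes require simultaneous moves. All three classes occur in the family

$$M^u=\begin{pmatrix}1/2&1/2\\ 1/2+u&1/4\end{pmatrix},\qquad |u|<1/2.\tag{2}$$

Here the first row is a safe action and the second is a gamble. The first row is the unique optimal strategy for every $u$, and $\tau(M^u)=u$.

The class determines how quickly the unused actions become valuable when the matrix is perturbed.

**Lemma 7** *Fix $M$ with entries in $[0,1]$, and let $S=S(M)$. The constants below depend on $M$.*

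*(a) For all $M'$ and $z$, we have $z(\mathbb A\setminus S)\le C(\ell(M',z)+|M'-M|)$.*

*(b) If $k(M)=0$, then $z(\mathbb A\setminus S)\le C\ell(M',z)$ for all $z$ and all $M'$ near $M$.*

*(c) If $k=k(M)\in\{1,2\}$, then $g_S(M')\le C|M'-M|^{2/k}$ for all $M'$.*

*(d) If $k(M)\in\{1,2\}$ and $t\in[0,1]$, then some $M_t$ satisfies $|M_t-M|\le2t$ and $g_S(M_t)\ge\tau(M)t+t^2$.*

**Proof.** Write $v=v(M)=v_S(M)$ and $\tau=\tau(M)$.

(a) Playing the strategy of Proposition 2(a) against $z$ gives $\ell(M,z)\ge c\,z(\mathbb A\setminus S)$. Now use the Lipschitz property of $\ell$.

(b) Assume $S\ne\mathbb A$, since otherwise there is nothing to prove. As $M'\to M$, every limit of optimal strategies $y'$ of B is optimal for $M$, and hence belongs to $Y$. For $M'$ near $M$, it follows that $(M'y')_a\le v(M')-|\tau|/2$ for all $a\notin S$. Playing $y'$ against $z$ proves the claim.

(c) For $k=2$, use the Lipschitz property and $g_S(M)=0$. For $k=1$, put $t=|M'-M|$, and let $y'$ be optimal for B in $M'$ restricted to $S$. Then $(My')_a\le v+2t$ for $a\in S$. By Proposition 2(b), $y'$ is within $Ct$ of $Y$. Since $\tau=0$,

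$$(M'y')_a\le v_S(M')+Ct\qquad\text{for all }a\notin S.$$

By (a), an optimal strategy $z'$ for $M'$ has mass at most $Ct$ outside $S$. Therefore $v(M')\le z'^\top M'y'\le v_S(M')+Ct^2$.

(d) Choose $a\notin S$ and $y\in Y$ with $(My)_a=v+\tau$. Let $p$ be optimal for A, so that $p^\top My=v$. With $e_a$ the unit vector at $a$, set

$$M_t=M+t\,\mathbf 1(p-e_a)^\top M+t\,e_a\mathbf 1^\top.$$

The strategy $z=(1-t)p+te_a$ satisfies $z^\top M_t=p^\top M+t^2\mathbf 1^\top$. Hence $v(M_t)\ge v+t^2$. Against $y$, every row of $M_t$ in $S$ earns at most $v-t\tau$. Hence $v_S(M_t)\le v-t\tau$. ■

Now let $M$ have entries in $(0,1)$ and class $k\in\{1,2\}$. Define

$$\|\Delta\|_M^2=\sum_{a,b}\frac{\Delta_{ab}^2}{M_{ab}(1-M_{ab})},\qquad I(\epsilon)=\min\left\{\tfrac12\|\Delta\|_M^2:\ g_{S(M)}(M+\Delta)\ge\epsilon\right\}.$$

Parts (c) and (d) of Lemma 7 give $c\epsilon^k\le I(\epsilon)\le C\epsilon^k$ for small $\epsilon$. The ratio $I(\epsilon)/\epsilon^k$ is semialgebraic, and therefore monotone near 0. Consequently,

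$$\kappa(M)=\lim_{\epsilon\downarrow0}I(\epsilon)/\epsilon^k\tag{3}$$

exists and lies in $(0,\infty)$.

### 3.2 The Lower-bound Theorem

**Theorem 8** *In the standard model, let $M$ have entries in $(0,1)$, with $S(M)\ne\mathbb A$.*

*(a) Every $\frac12$-safe rule of width $N$ has $L(M)\ge ce^{-CN}$, where $c$ and $C$ depend only on $M$.*

*(b) Suppose $k=k(M)\in\{1,2\}$, and let $\kappa'>\kappa(M)$. There are $c,\epsilon_0>0$ such that, whenever $N^{-1/2}\le\epsilon\le\epsilon_0$, every $\epsilon$-safe rule of width $N$ has*

$$L(M)\ge c\,\epsilon\exp(-\kappa'N\epsilon^k).$$

**Proof.** We may assume that the rule tosses every coin exactly $N$ times. Put $S=S(M)$. Let $\phi$ be the conditional probability, given the tosses, that the rule plays outside $S$, and let $h(M')=E_{M'}\phi$. Lemma 7(a) gives $L(M)\ge c\,h(M)$, so it suffices to bound $h(M)$ from below.

(a) Choose $a\notin S$. Let $M'$ have ones in row $a$ and zeros elsewhere. Safety gives $h(M')\ge1/2$. Under $M'$ the tosses are deterministic, and that same outcome has probability at least $e^{-CN}$ under $M$.

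(b) Write $\kappa=\kappa(M)$. Choose $\xi>0$ with $(1+\xi)^3\kappa+\xi<\kappa'$, and put $r=1+\xi$. Let $\Delta$ attain $I(r\epsilon)$, and put $M'=M+\Delta$. Then $|\Delta|\le C\epsilon^{k/2}$, so $M'$ has entries in $(0,1)$ for small $\epsilon$.

If B plays optimally for $M'$ restricted to $S$, the rule earns at most $v_S(M')+h(M')$. Safety at $M'$ therefore requires

$$h(M')\ge g_S(M')-\epsilon\ge\xi\epsilon.\tag{4}$$

Let $\Lambda$ be the likelihood ratio of the tosses under $M'$ relative to $M$. Independence gives $E_M\Lambda^r=e^{\xi ND}$, where

$$D=\frac1\xi\sum_{a,b}\log\left[\frac{(M'_{ab})^r}{M_{ab}^{\xi}}+\frac{(1-M'_{ab})^r}{(1-M_{ab})^{\xi}}\right].$$

Taylor expansion shows that, as $\epsilon\to0$,

$$D=\frac r2\|\Delta\|_M^2+O(|\Delta|^3)=(r^{k+1}\kappa+o(1))\epsilon^k.$$

Reweighting the law under $M$ by $\Lambda^r/E_M\Lambda^r$ again produces independent coins. Their biases form a matrix $M''$ with $|M''-M|\le C|\Delta|$. Safety at $M''$, together with Lemma 7(a), gives

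$$h(M'')\le C\epsilon^{k/2}.\tag{5}$$

By Hölder's inequality,

$$h(M')^r=(E_M[\Lambda\phi])^r\le(E_M\phi)^\xi\,E_M[\Lambda^r\phi]=h(M)^\xi e^{\xi ND}h(M'').$$

Combining this with (4) and (5), we obtain

$$h(M)\ge c\,\epsilon\,\epsilon^{(1-k/2)/\xi}e^{-ND}.$$

For $k=2$, the factor $\epsilon^{(1-k/2)/\xi}$ equals 1. For $k=1$, it is at least $ce^{-\xi/\epsilon}\ge ce^{-\xi N\epsilon}$, because $N\epsilon^2\ge1$. The choice of $\xi$ completes the proof. ■

This theorem says more than a minimax bound in two respects.

1. The hard matrix does not depend on $N$ or on the rule. Every matrix in the stated class is hard.
2. A rule whose worst-case loss is $O(N^{-1/2})$ has loss $\Theta(N^{-1/2})$ on *every* class-2 matrix with entries in $(0,1)$. This applies to the plug-in rule, however it selects among equilibria.

Theorem 8 excludes matrices with $S(M)=\mathbb A$. Some exclusion is necessary, since every strategy has zero loss on a constant matrix. Even so, faster-than-exponential decay is possible only on a null set.

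**Proposition 9** *In the standard model, let $L_N$ be the losses of a sequence of $\epsilon_N$-safe rules of width $N$, with $\epsilon_N\to0$. Then $\limsup_N L_N(M)^{1/N}>0$ for almost every $M$.*

**Proof.** Almost every matrix has a unique optimal strategy for A, given by one of finitely many rational formulas (Bohnenblust et al., 1950; Shapley and Snow, 1950). Suppose the claim fails, and fix an action $a$. On some set of positive measure, $L_N^{1/N}\to0$ and the optimal probability of $a$ is a fixed ratio $P_1/P_2$ of polynomials, with $P_2\not\equiv0$.

Let $z_N$ be the action distribution of the $N$th rule. The polynomial $G_N=P_2z_{N,a}-P_1$ has degree at most $dN+O(1)$. By Proposition 2(b) and Egorov's theorem, $|G_N|^{1/N}\to0$ uniformly on a set $E$ of positive measure. The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_{[0,1]^d}|G_N|\le\left(\frac{4d}{\operatorname{vol}E}\right)^{\deg G_N}\sup_E|G_N|.$$

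Thus $G_N\to0$ throughout the cube. Safety forces $z_{N,a}\to0$ on the open set where row $a$ is strictly dominated, so $P_1\equiv0$. It forces $z_{N,a}\to1$ where row $a$ is strictly dominant, so $P_1\equiv P_2$. This is a contradiction. ■

## 4. Rules That Attain the Lower Bound

Through Section 4.3, the map $\theta\mapsto M_\theta$ may be any Lipschitz, semialgebraic map. We abbreviate $S(M_\theta)$, $k(M_\theta)$, and $\ell(M_\theta,z)$ to $S(\theta)$, $k(\theta)$, and $\ell(\theta,z)$.

### 4.1 A Local Correction

Optimal strategies form a convex set, so some optimal strategy has support exactly $S(\theta)$. Choose one, $f(\theta)$, semialgebraically. Let $\Gamma(\theta)$ be the least valid constant in Lemma 7(c), with $\Gamma=0$ in class 0. This function is also semialgebraic.

By Proposition 3, the cube splits into finitely many analytic submanifolds, called *strata*. On each stratum, $S$ and $k$ are constant, and $f$ and $\Gamma$ are analytic.

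We would like to play $f$ on a given stratum and defer to another rule elsewhere. Unless the stratum is open, an ordinary test cannot do this with exponentially small error both on the stratum and at every point off it. We instead use a test with a *known, constant* error probability, and cancel that error by extrapolation.

**Lemma 10** *Let $\Sigma$ be a stratum with action set $S$, and let $\theta_0\in\Sigma$. For sufficiently small $\rho>0$, put $U=\{\theta\in[0,1]^d:|\theta-\theta_0|\le3\rho\}$. Then $\Sigma\cap U$ is compact. For every $n\ge1$, there is a procedure that tosses each coin at most $n$ times and always maps $\Pi(S)$ into $\Pi(S)$, with the following properties. If its input is independent of its own tosses and randomization and has mean $w$, then its output has mean $w'$ satisfying:*

*(a) $\ell(\theta,w')\le Ce^{-cn}$ on $\Sigma\cap U$;*

*(b) $\ell(\theta,w')\le\ell(\theta,w)+C/\sqrt n$ on $U$;*

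*(c) $\ell(\theta,w')\le\ell(\theta,w)+Ce^{-cn}$ on each compact subset of $U\setminus\Sigma$, with constants depending on that subset.*

*The constants do not depend on the input.*

**Proof.** Near $\theta_0$ there is an analytic retraction $\psi$ onto $\Sigma$. Put $F(\theta)=\theta-\psi(\theta)$. For small $\rho$, the zero set of $F$ in $U$ is $\Sigma\cap U$, which is therefore compact. The Lipschitz assumption gives

$$\ell(\theta,f(\psi(\theta)))\le C|F(\theta)|.\tag{6}$$

We first describe the procedure without a cap on its tosses. Let $\eta=\frac12\min_{a\in S}f_a(\theta_0)$. Proposition 4 supplies an unbiased estimate $\hat f$ of $f(\psi(\theta))$. It always belongs to $\Pi(S)$ and gives every action in $S$ probability at least $\eta$.

Since $F(\theta_0)=0$, the same proposition supplies an unbiased estimate of each $F_i(\theta)$ with values in $[-1,1]$. Random rounding turns this into a sign with mean $F_i(\theta)$. Take $\rho$ small enough that all these procedures are valid on $U$.

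Using independent runs, generate $m$ signs for each coordinate $i$. *Accept* if each of the $d$ sums has absolute value at most $s\sqrt m$. Let $\alpha_m$ be the acceptance probability for fair signs. By Chebyshev's inequality, we can fix $s$ so that $\alpha_m\ge1/(1+\eta)$ for all $m$. On input $\hat w$, return

$$\hat\chi\hat f+(1-\hat\chi)\hat w,\qquad\hat\chi=\frac{\mathbf 1\{\text{accept}\}}{\alpha_m}.\tag{7}$$

On rejection, this is $\hat w$. On acceptance, $1\le\hat\chi\le1+\eta$, so each coordinate in $S$ is at least $\eta-\eta=0$. The coordinates sum to 1 and vanish outside $S$. Thus (7) belongs to $\Pi(S)$.

Put $\chi=E\hat\chi$. By independence, (7) has mean $\chi f(\psi(\theta))+(1-\chi)w$. We need three facts about $\chi$.

First, $\chi=1$ on $\Sigma\cap U$, because the signs are then fair.

Second, $0\le\chi\le1$ throughout $U$, because a binomial variable is most likely to lie in an interval centered at $m/2$ when its bias is $1/2$. Indeed, for $1\le j\le m/2$,

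$$\frac{d}{dp}P[j\le\operatorname{Bin}(m,p)\le m-j]=m\binom{m-1}{j-1}\left[p^{j-1}(1-p)^{m-j}-p^{m-j}(1-p)^{j-1}\right],$$

which has the sign of $1-2p$.

Third, $\chi\le C\exp(-m|F(\theta)|^2/8)$. This follows from Hoeffding's inequality when $\sqrt m|F(\theta)|\ge2s$, and holds otherwise for large enough $C$.

The first fact gives (a), and the third gives (c) with $m$ in place of $n$. By the second fact, convexity, and (6), the loss is at most

$$\ell(\theta,w)+C\chi|F(\theta)|\le\ell(\theta,w)+C/\sqrt m.$$

It remains to impose the cap. The procedure makes $dm+1$ independent runs, each with a uniformly exponential tail. Take $m=\lceil c_0n\rceil$ with $c_0$ small. Chernoff's inequality shows that more than $n$ tosses are needed with probability at most $Ce^{-cn}$. In that event, stop and return $\hat w$. This changes the mean by at most $Ce^{-cn}$, and all three claims follow. ■

### 4.2 The Algorithm

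Apply Lemma 10 at every point of the cube. In class 0, also take $\rho$ small enough that Lemma 7(b) holds throughout $U$. We call the resulting data a *patch*. Its *core* is the compact set

$$K=\{\theta\in\Sigma:|\theta-\theta_0|\le\rho\}.$$

Each stratum is covered by the relative interiors of countably many of its cores. List all the chosen patches in one infinite sequence, with repetitions if necessary. Denote their data by $\Sigma_j,U_j,K_j,\rho_j,S_j,k_j$.

Figure 1 gives the rule. The numbers $\beta_j\in(0,\min\{\rho_j,1/2\}]$ and the depth $J$ are chosen in the proof below.

> **Function:** layeredLookahead$(N,\epsilon)$. Every step uses fresh tosses.
>
> 1. Let $\hat z_{J+1}$ be the plug-in strategy on $\mathbb A$, with width $\lfloor N/4\rfloor$.
> 2. For $j=J,\ldots,1$, put $n_j=\lfloor2^{-j-2}N\rfloor$ and do the following.
>    - Compute $\hat\theta$ from $n_j$ tosses of each coin. Gate $j$ *opens* if $\operatorname{dist}(\hat\theta,K_j)\le\beta_j\epsilon^{k_j/2}$.
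>    - If $k_j=0$, form $\hat w_j$ from $\hat z_{j+1}$ by moving all mass outside $S_j$ to a fixed action in $S_j$. Otherwise, let $\hat w_j$ be the plug-in strategy on $S_j$, with width $n_j$.
>    - If the gate opens, let $\hat z_j$ be the result of applying the correction of patch $j$ to $\hat w_j$, with cap $n_j$. Otherwise, let $\hat z_j=\hat z_{j+1}$.
> 3. Draw an action from $\hat z_1$.

*Figure 1: The layered look-ahead rule.*

The width is at most $N/4+3\sum_jn_j\le N$.

### 4.3 Proof of the Three Rates

**Theorem 11** *Let $\theta\mapsto M_\theta$ be Lipschitz and semialgebraic. Suppose $\epsilon_N\to0$ and $N\epsilon_N^2\to\infty$. There are rules of width $N$ that are $\epsilon_N$-safe for all large $N$ and have the following property. For every $\theta$, there are $c>0$ and $N_0$ such that*

$$L_N(\theta)\le\exp\left(-cN\epsilon_N^{k(\theta)}\right)\qquad\text{for all }N\ge N_0.$$

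*The constants $c$ and $N_0$ can be chosen uniformly on any compact subset of a stratum.*

**Proof.** Write $\epsilon=\epsilon_N\le1$. We will choose $J$ so that $n_J\ge1$, which gives $n_j\ge2^{-j-3}N$ for $j\le J$.

Let $o_j$ be the probability that gate $j$ opens. Let $w_j=E\hat w_j$, let $w'_j$ be its mean after correction, and put $\ell_j=\ell(\theta,E\hat z_j)$. Independence and convexity give

$$\ell_j\le(1-o_j)\ell_{j+1}+o_j\ell(\theta,w'_j).\tag{8}$$

If $\theta\notin U_j$, the gate opens only when $|\hat\theta-\theta|\ge\rho_j$. Hence

$$o_j\le2d\exp(-2n_j\rho_j^2)\qquad(\theta\notin U_j).\tag{9}$$

If $\theta\in U_j$ and $k_j=0$, moving mass is a linear operation, so Lemma 7(b) gives

$$\ell(\theta,w_j)\le\ell_{j+1}+(E\hat z_{j+1})(\mathbb A\setminus S_j)\le C\ell_{j+1}.\tag{10}$$

*Safety.* We claim that, for all $\theta$,

$$\ell_j\le C_j\left(\ell_{j+1}+\beta_j\epsilon+N^{-1/2}\right),\tag{11}$$

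where $C_j\ge1$ is independent of $N$, $J$, and all the $\beta_i$. Outside $U_j$, this follows from (8) and (9). Inside $U_j$ with $k_j=0$, it follows from (8), (10), and Lemma 10(b).

Suppose instead that $\theta\in U_j$ and $k_j\ge1$. Put $t=\operatorname{dist}(\theta,K_j)\le1$. The function $\Gamma$ is bounded on $K_j$. Applying Lemma 7(c) at a nearest point of $K_j$, followed by (1) and Lemma 10(b), gives

$$\ell(\theta,w'_j)\le Ct^{2/k_j}+C/\sqrt{n_j}.$$

If $t\le2\beta_j\epsilon^{k_j/2}$, then $t^{2/k_j}\le2\beta_j\epsilon$. Otherwise, opening the gate requires $|\hat\theta-\theta|\ge t/2$, and so

$$o_jt^{2/k_j}\le2d\,t\,e^{-n_jt^2/2}\le C/\sqrt{n_j}.$$

This proves (11).

Put $D_j=C_1\cdots C_j$ and $\beta_j=\min\{\rho_j,2^{-j-1}/D_j\}$. By (1), $\ell_{J+1}\le C_0/\sqrt N$. Iterating (11) gives

$$\ell_1\le\epsilon/2+(J+C_0)D_J/\sqrt N.$$

Since $\epsilon\sqrt N\to\infty$, we can let $J\to\infty$ slowly enough that $n_J\ge1$ and the last term is at most $\epsilon/2$. The rule is then $\epsilon$-safe for all large $N$.

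*Loss on a fixed game.* Let $\mathcal C$ be a compact subset of a stratum of class $k$. Finitely many cores of that stratum cover $\mathcal C$, and eventually $J$ exceeds all their indices. Let $\theta\in\mathcal C$ belong to one of them, $K_i$. Hoeffding's inequality, (8), and Lemma 10(a) give

$$\ell_i\le2d\exp(-2n_i\beta_i^2\epsilon^k)+Ce^{-cN}.\tag{12}$$

For each $j<i$ and all large $N$, we claim that $\ell_j\le C\ell_{j+1}+Ce^{-cN}$. If $\theta\notin U_j$, use (9). If $\theta\in\Sigma_j\cap U_j$, use Lemma 10(a).

In the remaining case, $\theta\in U_j\setminus\Sigma_j$, so $\mathcal C$ is disjoint from $\Sigma_j$. If $k_j=0$, use (10) and apply Lemma 10(c) on $\mathcal C\cap U_j$. If $k_j\ge1$, the gate radius tends to zero while $\operatorname{dist}(\mathcal C,K_j)>0$. Thus $o_j\le Ce^{-cN}$, and the claim again follows.

Only finitely many layers precede $i$. Hence (12) gives $\ell_1\le C\exp(-cN\epsilon^k)$, uniformly on $\mathcal C$. Since $N\epsilon^k\to\infty$, reducing $c$ absorbs the factor $C$. ■

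### 4.4 The Exact Constant

The layered rule divides its samples among many gates. A variant that spends nearly all of them on one estimate matches the constant in Theorem 8.

**Theorem 12** *In the standard model, suppose $\epsilon_N\to0$ and $N\epsilon_N^2/\log N\to\infty$. There are rules of width $N$, $\epsilon_N$-safe for all large $N$, such that*

$$L_N(M)=\exp\left(-(\kappa(M)+o(1))N\epsilon_N^{k(M)}\right)$$

*for every matrix $M$ of class 1 or 2 with entries in $(0,1)$. No sequence of $\epsilon_N$-safe rules of width $N$ has a larger constant at any such matrix.*

**Proof.** Write $\epsilon=\epsilon_N$. Since $\log(1/\epsilon)=o(N\epsilon^2)$, Theorem 8 supplies the lower bound.

For the upper bound, list only the patches of classes 1 and 2. Put

$$\xi=\max\{\sqrt\epsilon,(N\epsilon^2)^{-1/4}\},\qquad n=\lfloor\xi N/2\rfloor.$$

Compute $\hat M$ from $N-2n$ tosses of each coin. Select the first $j\le J$ satisfying

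$$\operatorname{dist}(\hat M,K_j)\le\min\{\rho_j,\epsilon^{1/3}\},\qquad g_{S_j}(\hat M)\le(1-\xi)\epsilon.$$

Run the plug-in rule on $S_j$ and then the correction of patch $j$, each with $n$ fresh tosses per coin. If no patch qualifies, run the plug-in rule on $\mathbb A$ with $n$ fresh tosses per coin.

*Safety.* Condition on $\hat M$, and suppose patch $j$ is selected. If $M\in U_j$, then (1) and Lemma 10(b) bound the loss of the conditional mean by

$$(1-\xi)\epsilon+2|\hat M-M|+C/\sqrt n.$$

If $M\notin U_j$, that loss is at most $1\le|\hat M-M|/\rho_j$. If no patch is selected, it is at most $C/\sqrt n$. By convexity,

$$L_N(M)\le(1-\xi)\epsilon+C'_J/\sqrt{\xi N},$$

where $C'_J$ depends only on the first $J$ patches. We have $\xi^{3/2}\epsilon\sqrt N\ge(N\epsilon^2)^{1/8}\to\infty$. Letting $J\to\infty$ slowly enough therefore makes the rule $\epsilon$-safe for large $N$.

*Loss on a fixed game.* Fix $M$ of class $k\in\{1,2\}$, and let $K_i$ be the first core containing it. All earlier cores are at positive distance from $M$. For large $N$, patch $i$ is selected unless one of the following events occurs:

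1. $|\hat M-M|>\epsilon^{1/3}$;
2. $|\hat M-M|\le\epsilon^{1/3}$ and $g_{S(M)}(\hat M)>(1-\xi)\epsilon$.

The first has probability at most $2d\exp(-N\epsilon^{2/3})$.

For the second, $\hat M$ takes at most $(N+1)^d$ values. Each value $M'$ has probability at most $\exp(-(N-2n)\operatorname{KL}(M'\|M))$, where KL is the sum of the entrywise Bernoulli divergences. Uniformly over values in the second event,

$$\operatorname{KL}(M'\|M)=\tfrac{1+o(1)}2\|M'-M\|_M^2\ge(1-o(1))I((1-\xi)\epsilon).$$

By (3) and $\xi\to0$, this event has probability at most $\exp(-(\kappa(M)-o(1))N\epsilon^k)$.

Conditional on selecting patch $i$, Lemma 10(a) bounds the loss by $Ce^{-c\xi N}$. Both $\epsilon^{2/3}/\epsilon^k$ and $\xi/\epsilon^k$ tend to infinity, so adding the three bounds proves the result. ■

The constants are easy to compute in the family (2). For $M'$ near $M^u$ with $u\ge0$, put $s_1=M'_{12}-M'_{11}$ and $s_2=M'_{21}-M'_{11}$. If both are positive, then

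$$g_{\{1\}}(M')=\frac{s_1s_2}{s_1+M'_{21}-M'_{22}},$$

and otherwise $g_{\{1\}}(M')=0$. Minimizing as in (3) gives $\kappa(M^0)=1/3$, and $\kappa(M^u)=(1+1/(4u))^2$ for $u>0$.

## 5. Consequences for Markov Games

### 5.1 Policy Rollout

Let $\pi^A$ be a stationary base policy and $\pi^B$ a stationary best response, as in SGC. Let $Q$ be their Q-function, and put

$$M_x=\tfrac12+Q(x,\cdot,\cdot)/(2V_{\max}).$$

One rollout yields a coin with bias $M_x(a,b)$. Choose a time $t\ge0$ with probability $(1-\gamma)\gamma^t$. Simulate $(a,b)$ from $x$, followed by the policy pair, and observe the reward $R_t$. Return heads with probability $\frac12+R_t/(2R_{\max})$.

Let $\mathcal G$ be the union of the full-dimensional strata in the standard model. This is an open set of full measure. On $\mathcal G$ the set $S(M)$ is locally constant, so Lemma 7(d) shows that every matrix in $\mathcal G$ has class 0.

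**Corollary 13** *Suppose $\epsilon_N\to0$ and $N\epsilon_N^2\to\infty$. Let $\tilde\pi$ apply the rule of Theorem 11 at each move, with at most $N$ fresh rollouts per action pair. Then*

$$V^s_{\tilde\pi}\ge V^s_{\pi^A}-\frac{2V_{\max}\lambda_N}{1-\gamma},\qquad |V^*-V^s_{\tilde\pi}|\le\gamma|V^*-V^s_{\pi^A}|+\frac{2V_{\max}\lambda_N}{1-\gamma},$$

*where $\lambda_N=\sup_xL_N(M_x)$ satisfies the following bounds.*

1. *We have $\lambda_N\le\epsilon_N$ once $N$ exceeds a threshold depending only on the action sets and the sequence $(\epsilon_N)$.*
2. *If the state space is finite, then $\lambda_N\le\exp(-cN\epsilon_N^k)$ for large $N$, where $k=\max_xk(M_x)$. The constant and threshold depend on the game and base policy.*
3. *If all $M_x$ lie in a fixed compact subset of $\mathcal G$, then $\lambda_N\le e^{-cN}$ for large $N$. The constant and threshold depend on the game only through that subset.*

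**Proof.** Proposition 5, with $V=V^s_{\pi^A}$, gives $V^s_{\tilde\pi}\ge TV-2V_{\max}\lambda_N/(1-\gamma)$. The two inequalities follow from $TV\ge V$, $V^s_{\tilde\pi}\le V^*$, and the contraction property of $T$. The bounds on $\lambda_N$ follow from Theorem 11. For the last one, note that a compact subset of $\mathcal G$ meets each of the finitely many disjoint open strata in a compact set. ■

### 5.2 Planning without a Base Policy

Fix a finite state space $\mathbb X$, the rewards, and $\gamma$. Let $\theta$ list the unknown transition probabilities. One simulator call provides a toss of any chosen coordinate.

The optimal Q-function is Lipschitz in $\theta$. It is also semialgebraic, being the unique solution of Shapley's equation. Both properties persist when we extend it to the cube by Euclidean projection onto the polytope of transition laws.

Apply Theorem 11 to each normalized matrix $\frac12+Q^*(x,\cdot,\cdot)/(2V_{\max})$, and apply Proposition 5 with $V=V^*$. For large $N$, the resulting stationary policy has loss at most $2V_{\max}\epsilon_N/(1-\gamma)$ under every transition law. Under each fixed law, its loss is eventually at most $\exp(-cN\epsilon_N^k)$, where $k$ is the largest class of these matrices. No best response is needed, but the cost of up to $N|\mathbb X|^2|\mathbb A||\mathbb B|$ calls per move depends on the number of states.

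### 5.3 Three-state Games

Given $M$, form a game with an initial state of reward zero and two absorbing states of rewards $R_{\max}$ and $-R_{\max}$. The pair $(a,b)$ leads to the favorable state with probability $M_{ab}$, and otherwise to the unfavorable one. At the initial state, every policy pair has Q-matrix $\gamma V_{\max}(2M-1)$. The loss of an initial action distribution $z$ is therefore exactly $2\gamma V_{\max}\ell(M,z)$.

Any planner that learns about $M$ only through at most $N$ simulations per action pair is a rule of width $N$. Theorem 8 thus applies to all such planners, with losses multiplied by $2\gamma V_{\max}$.

On these games, SGC rollout with horizon at least 1 and sparse sampling with depth at least 2 both reduce to the plug-in rule. Their loss is $\Theta(N^{-1/2})$ whenever $M$ has class 2 and entries in $(0,1)$.

## 6. Conclusions

We determined how far the dependence of sampled look-ahead on its width can be improved on a fixed game while a worst-case guarantee is kept. In the regime of Theorem 12, the answer has three forms, selected by the threat margin of the unplayed actions. The need to randomize is not itself an obstacle: a fully mixed equilibrium permits exponentially small loss, while a unique pure optimal action may not.

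The lower bounds assume Bernoulli observations and a hard cap on their number. The upper bounds require that the opponent not see the samples, and they may take effect only at very large widths. We have not found an efficient rule with the same guarantees. We also leave open whether one rule can combine the exact constants of Theorem 12 with exponential decay throughout class 0.

## Appendix A. Proofs of Background Propositions

**Proof of Proposition 4.** We use the following theorem of Nacu and Peres (2005). If $\varphi$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then a coin of unknown bias $p$ in that interval can simulate a coin of bias exactly $\varphi(p)$. The number of tosses has an exponential tail.

The tail bound is uniform near any fixed $p_0$. Indeed, an event determined by $n$ tosses has probability under $p$ at most $(1+C|p-p_0|)^n$ times its probability under $p_0$.

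Expand

$$h(\theta)=h(\theta_0)+\sum_{\nu\ne0}c_\nu(\theta-\theta_0)^\nu,\qquad|c_\nu|\le C^{\|\nu\|_1}.$$

Choose $r\in(0,1)$ so small that the series represents $h$ within distance $r$ of $\theta_0$, that $2Cr\le1$, and that $2^{d+1}Cr\le\eta$.

From coin $i$ we can make a coin of bias $(1+\theta_i)/3$. Applying the cited theorem to an affine function then gives a sign with mean $(\theta_i-\theta_{0,i})/r$, whenever $|\theta_i-\theta_{0,i}|\le r/2$.

Draw $\nu\in\mathbb Z_{\ge0}^d$ with probability $2^{-\|\nu\|_1-d}$. If $\nu=0$, return $h(\theta_0)$. Otherwise, generate $\nu_i$ independent signs of type $i$ for every $i$, let $\sigma$ be their product, and return

$$h(\theta_0)+2^d(2r)^{\|\nu\|_1}c_\nu\sigma.$$

The mean is the power series for $h(\theta)$, and the added term has norm at most $\eta$. Each $c_\nu$ is parallel to the affine hull of the range of $h$, so the output lies in that hull. Finally, the number of signs has an exponential tail, and the signs are generated independently with uniformly exponential tails. The total number of tosses therefore has a moment generating function that is uniformly bounded at some positive argument. ■

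**Proof of Proposition 5.** Define

$$(T_{\tilde\pi}W)(x)=\min_b\sum_a\tilde\pi(x)_a\left[R(x,a,b)+\gamma E\,W(x')\right].$$

This is a monotone contraction with fixed point $V^s_{\tilde\pi}$. By assumption, $T_{\tilde\pi}V\ge TV-\lambda\ge V-\lambda$. Iteration gives $V^s_{\tilde\pi}\ge V-\lambda/(1-\gamma)$. Applying $T_{\tilde\pi}$ once more gives

$$V^s_{\tilde\pi}\ge TV-\lambda-\frac{\gamma\lambda}{1-\gamma}=TV-\frac{\lambda}{1-\gamma}.\qquad■$$
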